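# Optimal Rates for LMO Averaging in the Frank-Wolfe Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sun (2023) proposed to damp the zig-zagging of the Frank-Wolfe method by averaging the outputs of its linear minimization oracle (LMO), and stated a local rate of up to $O(1/k^{3/2})$. We show that the same averaging recursion reaches $O(1/k^4)$ at every iterate once the LMO is called at a look-ahead point, and that $q$ nested averages reach $O(1/k^{2q+2})$. This passes the $1/k^2$ barrier of Frank-Wolfe with predetermined steps, without an active set or line search. With a randomized safeguard, the rate holds on every polytope, without strict complementarity or knowledge of problem constants. No rule for choosing vertices gives these averages a better exponent. For the unmodified method, whose averaging weight has order $k^{-p}$, we find the exact worst-case local rate $k^{-2(1-p)}$. The previously stated rate therefore fails for $p>4/7$. If the Hessian is Lipschitz, the unmodified method attains $O(1/k^2)$ for every $p<1$.

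## 1 INTRODUCTION

The Frank-Wolfe method (Frank and Wolfe, 1956; Jaggi, 2013) addresses problems
$$\min_{x\in\mathcal D} f(x)$$
in which $f$ is smooth and convex, and linear functions are cheap to minimize over the compact convex set $\mathcal D\subset\mathbb R^n$. Write $\mathrm{LMO}(x)$ for any minimizer of $\langle\nabla f(x),s\rangle$ over $s\in\mathcal D$, called an *atom*. With $\gamma_k=c/(c+k)$ for $k=0,1,\dots$, the method is
$$s_k=\mathrm{LMO}(x_k),\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k).\tag{FW}$$

**Discretization error.** If the solution $x^*$ lies inside a face of positive dimension, the atoms keep jumping between the vertices of that face. Each jump moves the iterate by about $1/k$. The underlying flow has no such jumps, and its objective error decays as $t^{-c}$ for any $c$ one chooses.

**LMO averaging.** To narrow this gap, Chen and Sun (2023) introduced
$$s_k=\mathrm{LMO}(x_k),\qquad \bar s_k=\bar s_{k-1}+\beta_k(s_k-\bar s_{k-1}),\qquad x_{k+1}=x_k+\gamma_k(\bar s_k-x_k),\tag{AvgFW}$$
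with $\beta_k=\gamma_k^p$. Their main result (Theorem 4.3) states that $f(x_k)-f(x^*)=O(k^{-3p/2})$ after manifold identification, for smooth strongly convex $f$, $p<1$ and $c\ge 3p/2+1$. We determine how much accuracy this kind of averaging can deliver.

**Contributions.**

- We keep the updates of (AvgFW) with $p=1$ and change only the point at which the LMO is called. The local rate becomes $O(k^{-4})$, and with $q$ averages it becomes $O(k^{-2q-2})$ (Theorem 3.2). All weights are predetermined, and an iteration uses one gradient and one LMO call.
- The exponent $2q+2$ cannot be improved by any choice of vertices (Proposition 3.3). A safeguarded version attains it on every polytope, including degenerate problems (Theorem 4.1).
- The worst-case local rate of (AvgFW) itself is $\Theta(k^{-2(1-p)})$, which improves to $O(k^{-2})$ under a Lipschitz Hessian (Theorem 2.1 and Proposition 2.2, for $c\ge2$).

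### 1.1 Related works

**Predetermined steps.** Bach (2021) and Wirth et al. (2023) proved an $O(1/k^2)$ rate for (FW) on polytopes under strict complementarity. The momentum-guided method of Li et al. (2021) has the same rate. Harks (2026) obtained $\|x_k-x^*\|=O(1/k)$ without strict complementarity, and showed that no prescribed vanishing, nonsummable schedule improves this order for (FW). To our knowledge, $O(1/k^2)$ is the best published guarantee for the iterates of a Frank-Wolfe method with predetermined weights when $x^*$ lies inside a nontrivial face of a polytope. Faster rates are known on strongly convex sets (Wirth et al., 2023).

**Linearly convergent methods.** Linear rates are available if one stores a vertex decomposition (Guélat and Marcotte, 1986; Lacoste-Julien and Jaggi, 2015), can optimize over faces of the polytope (Garber and Meshi, 2016; Garber, 2026), or maintains a cutting-plane model (Halbey et al., 2026). Our rates are slower than these. Like Chen and Sun, we work with a few running averages and the plain LMO.

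**Look-ahead and noise shaping.** Lan (2013) calls the LMO at a look-ahead point in his primal-averaging method. The idea that $r$ nested accumulators give an error of order $r$ comes from sigma-delta quantization (Daubechies and DeVore, 2003). Our query point is a feasible, time-varying version of the sliding variable $(d/dt+\lambda)^q x$ of control theory (Slotine and Li, 1991). Our safeguard uses Gaussian perturbations of the LMO, as in Berthet et al. (2020).

**Momentum and cycling.** (AvgFW) is a heavy-ball recursion, and we analyze it with the auxiliary sequence familiar from that setting (Ghadimi et al., 2015). Heavy-ball methods can cycle (Lessard et al., 2016), and cycling has also been reported for a heavy-ball Frank-Wolfe method (arXiv:2612.18620). Our counterexample is of this type, with a cycle that shrinks over time.

## 2 THE PROBLEM WITH AVGFW

### 2.1 Manifold identification

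Throughout, $\mathcal D$ has diameter $D$, and $f$ is convex with an $L$-Lipschitz gradient. We assume quadratic growth,
$$h(x):=f(x)-f(x^*)\ge\tfrac\mu2\|x-x^*\|^2\qquad(x\in\mathcal D),\tag{1}$$
which is weaker than strong convexity. The duality gap is $\mathrm{gap}(x)=\max_{s\in\mathcal D}\langle\nabla f(x),x-s\rangle$.

Let $\mathcal F$ be the face of $\mathcal D$ that contains $x^*$ in its relative interior. Fix $\rho>0$ such that $\mathcal F$ contains the ball of radius $\rho$ about $x^*$ in its affine hull. Our local results use the following condition.

> **(Id)** There is $\delta>0$ such that every $\mathrm{LMO}(x)$ lies in $\mathcal F$ whenever $x\in\mathcal D$ and $\|x-x^*\|\le\delta$.

On a polytope, (Id) is strict complementarity. It also holds on any convex set that has $x^*$ in its relative interior. It is stronger than the definition of Chen and Sun, which only asks late atoms to be LMOs at $x^*$. Section 4 removes it for polytopes.

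### 2.2 Two different local rates

**Theorem 2.1 (Rates of AvgFW).** *Let $0<p<1$ and $c\ge1$. Then (AvgFW) satisfies $h(x_k)=O(k^{-(1-p)})$. Under (Id),*

*(a) $h(x_k)=O(k^{-2(1-p)}+k^{-c})$;*

*(b) $h(x_k)=O(k^{-2}+k^{-c})$, if $f$ also has a Lipschitz Hessian near $x^*$.*

The proof is in Appendices B.1 and B.2. Part (b) improves on $k^{-3p/2}$ for all the parameters considered by Chen and Sun. Its smoothness hypothesis holds for least-squares and logistic losses. Without that hypothesis, part (a) is sharp.

**Proposition 2.2 (Persistent oscillation).** *For every $0<p<1$ and $c\ge1$, there are a polytope in $\mathbb R^5$, a smooth strongly convex $f$ satisfying (Id), and a starting vertex, such that (AvgFW) has*
$$\liminf_{k\to\infty}\,k^{2(1-p)}h(x_k)>0$$
*under every tie-breaking rule.*

The proof is in Appendix B.3. Thus the local rate $O(k^{-3p/2})$ is false as stated for $p>4/7$. The original argument passes from a decay bound on a sequence to a faster decay bound on its increments, which is not valid in general. In our example the average $\bar s_k$ lags behind the atoms, and the lag sustains a rotation around $x^*$. The next method compensates for this lag.

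## 3 LOOK-AHEAD AVERAGED FRANK-WOLFE METHOD

Fix integers $q,K\ge1$. Put $\lambda_k=1$ for $k\le K$ and $\lambda_k=K/k$ for $k>K$. The method stores the iterate $x_k=z^0_k$ and $q$ averages $z_k^1,\dots,z_k^q$, all initialized at $x_0$:
$$
\begin{aligned}
y_k&=\sum_{j=0}^q\binom qj\lambda_k^j(1-\lambda_k)^{q-j}z^j_k,\\
z^{q+1}_{k+1}&=s_k=\mathrm{LMO}(y_k),\\
z^j_{k+1}&=z^j_k+\gamma_k\,(z^{j+1}_{k+1}-z^j_k),\qquad j=q,\dots,0.
\end{aligned}\tag{LookFW}
$$
All these points are convex combinations of feasible points.

For $q=1$ we have $z^1_{k+1}=\bar s_k$. The method is then (AvgFW) with $p=1$, except that the LMO is called at
$$y_k=x_k+\lambda_k(\bar s_{k-1}-x_k).$$
For large $k$ this is approximately $x_k+(K/c)(x_k-x_{k-1})$, a prediction of the iterate $K/c$ steps ahead.

### 3.1 Global phase

Until time $K$, the average $z^q_k$ is an ordinary Frank-Wolfe iterate, and the other points inherit its rate.

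**Proposition 3.1.** *If $c>1$, then $h(z_k^j)\le C_{q,c}LD^2/k$ for $1\le k\le K$ and $0\le j\le q$.*

The proof is in Appendix C.1.

### 3.2 Accelerated local convergence

**Theorem 3.2 (Local rate).** *Assume (Id), and let $q\ge1$ and $c>6q+4$. There are constants $C$ and $K_0$ such that, for every $K\ge K_0$ and every starting point, (LookFW) satisfies*
$$f(x_k)-f(x^*)\le C\,\frac{K^{2q+1}}{k^{2q+2}},\qquad \mathrm{gap}(x_k)\le C\,\frac{K^{q+1/2}}{k^{q+1}}\qquad\text{for all }k\ge K.$$
*The constant $C$ depends only on $q,c,L,\mu,D,\rho$. The threshold $K_0$ depends only on these and $\delta$.*

The proof is in Appendices C.2 and C.3. It shows that $y_k$ moves like a Frank-Wolfe iterate with step size of order $k^{-q-1}$. Such steps are summable, so in (FW) they could never remove the weight of early atoms outside $\mathcal F$. Here the averages remove that weight, while the small steps correct the error within $\mathcal F$.

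### 3.3 Lower bound

**Proposition 3.3.** *Let $\mathcal D$ be a polytope whose vertices are at distance at least $d>0$ from $x^*$. Feed any sequence of vertices $s_k$ into the averaging updates of (LookFW). Then, for all $k\ge q$,*
$$\max_{k-q\le i\le k+1}h(x_i)\ge\frac{\mu d^2}{2}\Big(\frac{\gamma_k}2\Big)^{2q+2}.$$

The proof is in Appendix C.4. The bound applies even if the vertices are chosen with knowledge of $x^*$.

## 4 SAFEGUARDED METHOD FOR ALL POLYTOPES

Theorem 3.2 requires (Id) and a large enough $K$. On polytopes, both requirements can be removed by changing only how the atoms are selected. The averages keep their weights and are never reset.

Start with $K=1$, and write $\theta_k=K^{-1/2}\lambda_k^{q+1}$ for the current value of $K$. Iteration $k$ has three steps.

1. **Test.** If $k>K$, let $k'$ be the largest number of the form $2^iK$, $i\ge0$, that is less than $k$. The test *fails* if
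$$\|x_k-x_{k'}\|+\|y_k-x_{k'}\|>(K/k')^{q+1}.$$
In that case, replace $K$ by $k^2$ and recompute $y_k$.

2. **Tilt.** If $k=K$, set $T=\lceil\sqrt K\rceil$ and $u_0=0$. With independent standard Gaussian vectors $\xi_t$, compute
$$v_t\in\arg\min_{s\in\mathcal D}\langle u_t+\xi_t,s\rangle,\qquad u_{t+1}=u_t+\frac{v_t-x_K}{\sqrt T}\qquad(0\le t<T).$$
Store the *tilt* $m=\frac1T\sum_{t<T}u_t$.

3. **Update.** If $k<K$, take $s_k=\mathrm{LMO}(y_k)$. Otherwise take
$$s_k\in\arg\min_{s\in\mathcal D}\langle\nabla f(y_k)+\theta_km,\,s\rangle.\tag{2}$$
Update the averages as in (LookFW).

The tilt supplies the margin that strict complementarity would otherwise provide. The method stores $q+O(1)$ vectors and uses neither function values nor problem constants.

**Theorem 4.1 (Rate on every polytope).** *Let $\mathcal D$ be any polytope, let $f$ be smooth and convex and satisfy (1), and let $c>6q+4$. With probability one, the safeguarded method makes only finitely many LMO calls beyond one per iteration, and*
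$$f(x_k)-f(x^*)=O(k^{-2q-2}),\qquad \mathrm{gap}(x_k)=O(k^{-q-1}).$$

The proof is in Appendix D. Unlike Theorem 3.2, this statement is asymptotic. Its constants depend on the problem and on the random draws, and we do not bound the time of the last failed test.

## 5 CONCLUSION

On any polytope whose solution is not a vertex, the best exponent attainable by these $q$ nested averages of vertices is exactly $2q+2$. One average gives $k^{-4}$, and further averages give every polynomial rate of the Frank-Wolfe flow. The choice of query point matters: with the LMO called at $x_k$, averaging can be slower than (FW).

The results here are theoretical, and we have not studied how to choose $K$ in practice. We leave open whether Theorem 2.1(b) is sharp, and whether Theorem 4.1 extends to sets such as the nuclear-norm ball, where (Id) typically fails.

## A AUXILIARY LEMMAS

Translate so that $x^*=0$. Let $E$ be the span of $\mathcal F$, and write $x=x^\parallel+x^\perp$ for the orthogonal decomposition along $E$. Put $g^*=\nabla f(0)$. Optimality gives $g^*\perp E$. For $x\in\mathcal D$, optimality, convexity and smoothness give
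$$0\le\langle g^*,x\rangle\le h(x)\le\langle g^*,x\rangle+\tfrac L2\|x\|^2,\qquad \mathrm{gap}(x)\le h(x)+LD\|x\|.\tag{3}$$
We measure the part of the error outside the face by
$$\mathrm{off}(x)=\langle g^*,x\rangle+\|x^\perp\|^2 .$$
This function is convex and nonnegative on $\mathcal D$, vanishes on $\mathcal F$, and is at most $(1+2/\mu)h$.

The first lemma is a version of the lemma of Chung (1954).

**Lemma A.1 (Scalar averaging).** *Let $0<r<c$ and $1\le k_0\le k_1\le\infty$. Suppose $a_k\ge0$, $a_{k_0}\le Bk_0^{-r}$, and*
$$a_{k+1}\le(1-\gamma_k)a_k+\gamma_kB(k+1)^{-r}\qquad(k_0\le k<k_1).$$
*Then $a_k\le C_{c,r}Bk^{-r}$ for $k_0\le k\le k_1$.*

*Proof.* The sequence $b_k=k^ra_k$ satisfies $b_{k+1}\le\omega_kb_k+\gamma_kB$, where
$$\omega_k=(1+1/k)^r(1-\gamma_k)=1-(c-r)/k+O(k^{-2}).$$
Beyond an index depending only on $c$ and $r$, we have $\omega_k\le1-\frac{c-r}{2c}\gamma_k$, and hence $b_{k+1}\le\max\{b_k,\frac{2c}{c-r}B\}$. Each of the boundedly many earlier steps has $b_{k+1}\le2^rb_k+B$. ∎

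The second lemma adapts the interior-point estimate of Guélat and Marcotte (1986) to a face.

**Lemma A.2 (Descent within the face).** *There is $a>0$, depending only on $L,\mu,\rho$, such that for all $y\in\mathcal D$,*
$$\min_{s\in\mathcal F}\langle\nabla f(y),s\rangle\le-a\sqrt{h(y)}+\rho\sqrt{\mathrm{off}(y)}.$$

*Proof.* Let $g=\nabla f(y)$. By convexity and (1),
$$
\begin{aligned}
h(y)\le\langle g,y\rangle&=\langle g^\parallel,y\rangle+\langle g-g^*,y^\perp\rangle+\langle g^*,y\rangle\\
&\le\sqrt{2h(y)/\mu}\,\Big(\|g^\parallel\|+L\sqrt{\mathrm{off}(y)}\Big)+\mathrm{off}(y).
\end{aligned}
$$
Solving this quadratic inequality gives $\sqrt{h(y)}\le C_0\big(\|g^\parallel\|+\sqrt{\mathrm{off}(y)}\big)$ with $C_0=C_0(L,\mu)$. The minimum in the statement is at most $-\rho\|g^\parallel\|$, so $a=\rho/C_0$ works. ∎

## B AVERAGED FRANK-WOLFE PROOFS

In this appendix, $v_k=\bar s_{k-1}$ and $\epsilon_k=\gamma_k/\beta_k=\gamma_k^{1-p}$. The method reads
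$$v_{k+1}=v_k+\beta_k(s_k-v_k),\qquad x_{k+1}=x_k+\gamma_k(v_{k+1}-x_k).$$
Since $\beta_0=\gamma_0=1$, we have $x_1=v_1=s_0$.

### B.1 Global rate and Theorem 2.1(a)

Let $\alpha_k=\epsilon_k-\gamma_k\in[0,1]$ and $\hat x_k=x_k+\alpha_k(v_k-x_k)\in\mathcal D$. The updates give
$$x_{k+1}-x_k+\alpha_k(v_{k+1}-v_k)=\gamma_k(s_k-x_k).$$
Since $\alpha_{k+1}-\alpha_k=O(\gamma_k\epsilon_k)$ and $\hat x_k-x_k=O(\epsilon_k)$, it follows that
$$\hat x_{k+1}=\hat x_k+\gamma_k(s_k-\hat x_k)+O(\gamma_k\epsilon_k).\tag{4}$$
Because $0\in\mathcal D$, we have $\langle\nabla f(x_k),s_k\rangle\le0$, and so $\langle\nabla f(\hat x_k),s_k\rangle\le O(\epsilon_k)$. Smoothness, convexity and $\gamma_k\le\epsilon_k$ yield
$$h(\hat x_{k+1})\le(1-\gamma_k)h(\hat x_k)+O(\gamma_k\epsilon_k).$$
Lemma A.1 with $r=1-p$ gives $h(\hat x_k)=O(\epsilon_k)$, hence $h(x_k)=O(\epsilon_k)$. This is the global rate.

Now assume (Id). Since $x_k\to0$, eventually $s_k\in\mathcal F$. From then on $v^\perp_{k+1}=(1-\beta_k)v_k^\perp$, so $v_k^\perp$ decays faster than every power of $k$. Using $\prod_{i=j}^{k-1}(1-\gamma_i)=O((j/k)^c)$ and (3), we obtain
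$$\|x_k^\perp\|=O(k^{-c}),\qquad h(x_k)=O(k^{-c}+\|x_k\|^2).\tag{5}$$
This proves both (a) and (b) if $E=\{0\}$, so assume $E\neq\{0\}$.

For large $k$, the point $u_k=\hat x_k^\parallel$ lies in $\mathcal F$, obeys (4), and is within $O(\epsilon_k)$ of $x_k$. Thus $s_k$ minimizes $\langle\nabla f(u_k),\cdot\rangle$ over $\mathcal F$ up to $O(\epsilon_k)$. Put $t_k=\sqrt{h(u_k)}$. Smoothness, $\langle\nabla f(u_k),u_k\rangle\ge0$ and Lemma A.2 give
$$t_{k+1}^2\le t_k^2-a\gamma_kt_k+C\gamma_k\epsilon_k.$$
If $t_k\ge2C\epsilon_k/a$, this implies $t_{k+1}\le t_k-a\gamma_k/4$. Otherwise it implies $t_{k+1}\le C'\epsilon_{k+1}$ for a constant $C'$. Since $\epsilon_k-\epsilon_{k+1}=o(\gamma_k)$, for large $k$ we get
$$t_{k+1}-C'\epsilon_{k+1}\le\max\{t_k-C'\epsilon_k-a\gamma_k/8,\ 0\}.$$
As $\sum\gamma_k=\infty$, eventually $t_k\le C'\epsilon_k$. Hence $\|x_k\|=O(\epsilon_k)$, and (5) proves (a). ∎

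### B.2 Theorem 2.1(b)

Define $H:E\to E$ by $Hu=(\nabla^2f(0)u)^\parallel$. By (1), $H\succeq\mu I$. Equip $E$ with the inner product $(u,v)=\langle u,Hv\rangle$ and its norm $|\cdot|$. For large $k$, put
$$g_k=H^{-1}\nabla f(x_k)^\parallel,\qquad d_k=v_k^\parallel,\qquad\sigma_k=\max_{s\in\mathcal F}\,-(g_k,s)=-(g_k,s_k).$$
Since $0$ is interior to $\mathcal F$ in $E$, the quantities $\sigma_k$ and $|g_k|$ agree up to constant factors. Appendix B.1 gives $\sigma_k=O(\epsilon_k)$. Also $|\sigma_k-\sigma_{k-1}|=O(\gamma_k)$.

Taylor's theorem gives $g_k=x_k^\parallel+O(\|x_k^\perp\|+\|x_k\|^2)$. Together with (5), $c\ge1$ and $x_k\to0$, this implies
$$\|x_k\|=O(\sigma_k+\gamma_k).\tag{6}$$
Integrate the Lipschitz Hessian along the step $x_k-x_{k-1}=\gamma_{k-1}(v_k-x_{k-1})$. Using (6) and the decay of $v_k^\perp$, we get
$$g_k-g_{k-1}=\gamma_kd_k+O(r_k),\qquad r_k:=\gamma_k(\sigma_k+\gamma_k).$$

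Consider the energy
$$V_k=\sigma_k+\tfrac12\epsilon_k|d_{k+1}|^2+\kappa\,(g_k,d_{k+1}).$$
The sequence $d_k$ is bounded, so for small $\kappa>0$ the last term is at most $\sigma_k/2$ in absolute value. We bound the increments of the three terms using $\sigma_{k-1}\ge-(g_{k-1},s_k)$, $\epsilon_k\le\epsilon_{k-1}$ and $d_{k+1}=d_k+\beta_k(s_k-d_k)$:
$$
\begin{aligned}
\sigma_k-\sigma_{k-1}&\le-\gamma_k(s_k,d_k)+O(r_k),\\
\tfrac12\epsilon_k|d_{k+1}|^2-\tfrac12\epsilon_{k-1}|d_k|^2&\le\gamma_k(s_k,d_k)-\gamma_k|d_k|^2+O(\gamma_k\beta_k),\\
(g_k,d_{k+1})-(g_{k-1},d_k)&=-\beta_k\sigma_k-\beta_k(g_k,d_k)+\gamma_k|d_k|^2+O(r_k).
\end{aligned}
$$
Since $|g_k|=O(\epsilon_k)$, the cross term satisfies
$$\kappa\beta_k|g_k||d_k|\le\tfrac14\gamma_k|d_k|^2+\kappa^2\beta_k|g_k|^2/\epsilon_k\le\tfrac14\gamma_k|d_k|^2+C\kappa^2\beta_k\sigma_k,$$
with $C$ independent of $\kappa$. Decrease $\kappa$ so that $\kappa\le1/4$ and $C\kappa\le1/4$. Because $\gamma_k=o(\beta_k)$, for large $k$ we obtain
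$$V_k-V_{k-1}\le-\tfrac12\gamma_k|d_k|^2-\tfrac\kappa2\beta_k\sigma_k+O(\gamma_k\beta_k)\le-\tfrac\kappa3\beta_kV_{k-1}+O(\gamma_k\beta_k).$$
The second inequality uses $V_{k-1}\le\frac32\sigma_k+\epsilon_k|d_k|^2+O(\gamma_k)$.

Finally, $\gamma_{k-1}/\gamma_k=1+o(\beta_k)$, so for large $k$
$$V_k/\gamma_k\le(1-\kappa\beta_k/4)\,V_{k-1}/\gamma_{k-1}+O(\beta_k).$$
Hence $V_k/\gamma_k$ is bounded and $\sigma_k\le2V_k=O(\gamma_k)$. Now (6) and (5) prove (b). ∎

### B.3 Proposition 2.2

We construct a stable planar cycle, show that the rescaled iterates follow it, and then add three coordinates that steer the method onto it. Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathcal F=\mathrm{conv}\{\pm1,\pm i\}$. Set
$$T=\ln2,\qquad b=\frac{4-5T}{5T-2}\in\big(\tfrac13,\tfrac12\big),\qquad\nu=-1+bi.$$

**The planar objective.** For even $r$ and $\kappa>0$, the function $f_1(x)=\|x\|_r^2+\kappa\|x\|_2^2$ is strongly convex, 2-homogeneous, and invariant under multiplication by $i$. Its Hessian is continuous and 0-homogeneous away from $0$, so its gradient is Lipschitz.

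At $x=1\pm ti$ with $0<t<1$, the signed angle from $x$ to $\nabla f_1(x)$ tends to $\mp\arctan t$ as $r\to\infty$ and $\kappa\to0$. By continuity, any prescribed angle in $(-\pi/4,\pi/4)$ occurs for suitable $r,\kappa,x$. The angle from $\nu$ to $-1+i$ lies in this range. Composing $f_1$ with a rotation therefore gives a function $f_0$ with the same properties, for which $\nabla f_0(\nu)$ is a positive multiple of $-1+i$.

The map $\nabla f_0$ is a homogeneous homeomorphism of the plane that commutes with multiplication by $i$. It therefore maps the open sector
$$\Omega=\{X:\langle\nu,X\rangle>0,\ \langle i\nu,X\rangle>0\}$$
onto the open sector between $-1+i$ and $-1-i$. So the LMO of $f_0$ over $\mathcal F$, which we call $S$, equals $i^j$ on $i^j\Omega$.

**A periodic orbit.** Consider
$$\dot X=v,\qquad\dot v=S(X)-v,\tag{7}$$
started at
$$v^\circ=-\frac{1+2i}5,\qquad X^\circ=-\frac{T(1+i)}2-v^\circ=\Big(\frac T2-\frac15\Big)\nu .$$
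With $S=1$, we have $v(t)=1+(v^\circ-1)e^{-t}$ and $\frac d{dt}(X+v)=1$. Hence $v(T)=iv^\circ$ and $X(T)=iX^\circ$.

We check that this arc stays in $\Omega$ for $0<t<T$. The velocity moves along a segment, and $\langle i\nu,v\rangle$ has the positive endpoint values $(2+b)/5$ and $(1-2b)/5$. So $\langle i\nu,X\rangle$ increases from $0$. The function $\langle\nu,X(t)\rangle$ has second derivative $(2b-6)e^{-t}/5<0$, is positive at $0$, and vanishes at $T$, so it is positive in between. Both boundary rays are crossed transversally. Four rotated copies of the arc form a periodic orbit of (7) that avoids $X=0$.

**Stability.** Let $\Sigma=\{(X,v):X\in\mathbb R_{>0}\,\nu\}$. Near $Z^\circ=(X^\circ,v^\circ)$, define $\Pi:\Sigma\to\Sigma$ by following (7) until it leaves $\Omega$ and then multiplying by $-i$. By transversality $\Pi$ is smooth, and it fixes $Z^\circ$.

Use the planar coordinates $(\langle i\nu,\cdot\rangle,\langle-\nu,\cdot\rangle)$. A tangent vector to $\Sigma$ has $\delta X=(0,\xi)$ and $\delta v=(u_1,u_2)$. Flowing for time $T$ and multiplying by $-i$ sends it to
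$$\delta X=(\xi+u_2/2,\,-u_1/2),\qquad\delta v=(u_2/2,\,-u_1/2).$$
To return to $\Sigma$, we project along the rotated vector field at the exit point. This field is $(v^\circ,-i-v^\circ)$, with coordinates $\frac15(2+b,\ 2b-1,\ 3-b,\ 1+3b)$. Writing $\chi=(1-2b)/(2+b)\in(0,1/7)$, the result is
$$D\Pi(Z^\circ)=\begin{pmatrix}\chi&-1/2&\chi/2\\-1-\chi&0&-\chi/2\\\chi-1&-1/2&(\chi-1)/2\end{pmatrix}.$$
Its characteristic polynomial is $(z+\frac12)(z^2-\frac32\chi z-\frac12)$. The quadratic factor is negative at $0$ and positive at $\pm1$, so all eigenvalues lie in $(-1,1)$.

In an adapted norm, there is thus a closed ball $U\subset\Sigma$ about $Z^\circ$ with $\Pi(U)\subset\mathrm{int}\,U$. Take $U$ small enough that all arcs from $U$ enter and leave $\Omega$ transversally and stay bounded away from $X=0$.

**The discrete iterates.** For (AvgFW) on $(\mathcal F,f_0)$, put $X_k=x_k/\epsilon_k$. While $X_k$ is bounded,
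$$X_{k+1}=X_k+\beta_kv_k+O(\beta_k^2+\gamma_k),\qquad v_{k+1}=v_k+\beta_k(S(X_k)-v_k).$$
This is Euler's method for (7), with step $\beta_k$ and local error $o(\beta_k)$.

Suppose $X_k$ has just entered $\overline\Omega$, with $(X_k,v_k)$ within $O(\beta_k)$ of some $Z\in U$. As long as $S=1$ the system is affine, so over bounded time the iterates stay within $o(1)$ of the arc from $Z$, uniformly in $Z$. Near the entry ray, $\langle i\nu,X_{k+1}-X_k\rangle=\beta_k(\langle i\nu,v_k\rangle+o(1))>0$. The iterates therefore do not cross back, and at most one lies on the ray. A tie there changes the state by only $O(\beta_k)$.

The iterates thus reach the next sector within $o(1)$ of $i\,\Pi(Z)$, and within one step of the exit ray. For large $k$, the rotated state again satisfies our supposition, because $\Pi(U)$ is a compact subset of $\mathrm{int}\,U$. By induction, there is $N\ge2$ such that
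$$x_N=\epsilon_NX^\circ,\quad v_N=v^\circ\qquad\Longrightarrow\qquad\inf_{k\ge N}\|x_k\|/\epsilon_k>0.\tag{8}$$

**Reaching the cycle.** Define $\pi_1=\varpi_1=1$ and, for $k\ge1$,
$$\varpi_{k+1}=(1-\beta_k)\varpi_k,\qquad\pi_{k+1}=(1-\gamma_k)\pi_k+\gamma_k\varpi_{k+1}.$$
By induction, $0<\varpi_{k+1}<\pi_{k+1}<\pi_k$. We can therefore solve
$$\pi_Na_1+(1-\pi_N)a_2=\epsilon_NX^\circ,\qquad\varpi_Na_1+(1-\varpi_N)a_2=v^\circ$$
for $a_1,a_2\in\mathbb C$. Choose $\tau\in(\pi_N,\pi_{N-1})$ and $0<\delta'<\pi_{N-1}-\tau$.

Let $e_0,e_1,e_2$ be the unit vectors of $\mathbb R^3$. In $\mathbb C\times\mathbb R^3$, let $\mathcal D$ be the convex hull of $\mathcal F\times\{0\}$ and the points $P_0=(0,e_0)$, $P_1=(a_1,e_1)$, $P_2=(a_2,e_2)$. Put $f(x,\zeta)=f_0(x)+\Lambda\psi(\zeta)$, where
$$\psi(\zeta)=\tfrac Q2(\zeta_0^2+\zeta_1^2)+\tfrac\tau2\zeta_2^2-3\zeta_0\zeta_1-(1-\tau)\zeta_1\zeta_2+4\zeta_0+2\zeta_1+\delta'\zeta_2$$
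and $Q$ is large enough to make $\psi$ strongly convex. Since $\nabla\psi(0)$ has positive entries, the minimizer is $0$, its face is $\mathcal F\times\{0\}$, and (Id) holds.

We have $\nabla\psi(e_0)=(Q+4,-1,\delta')$. At feasible points with $\zeta_0=0$,
$$\partial_0\psi\ge1,\qquad\partial_1\psi\ge1,\qquad\partial_2\psi=\ell(\zeta)+\delta',\qquad\ell(\zeta):=\tau\zeta_2-(1-\tau)\zeta_1 .$$
The contribution of $f_0$ to the LMO costs is bounded on $\mathcal D$. So for large $\Lambda$, the run from $P_0$ proceeds as follows.

- At $k=0$ the atom is $P_1$, and $\zeta_0=0$ from then on.
- For $1\le k<N$, inductively the iterate is $\pi_kP_1+(1-\pi_k)P_2$. There $\partial_2\psi=\tau-\pi_k+\delta'<0$, so the atom is $P_2$.
- At $k=N$, the form $\ell$ equals $\tau-\pi_N>0$ at the iterate and $\tau-\varpi_N>0$ at the average. Atoms in $\mathcal F\times\{0\}$ keep both values nonnegative, so $\partial_2\psi\ge\delta'$. Inductively, all atoms with $k\ge N$ lie in $\mathcal F\times\{0\}$.

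From time $N$ on, the planar coordinates follow (AvgFW) on $(\mathcal F,f_0)$, starting from the state in (8). The proposition follows from (8) and (1). ∎

## C LOOK-AHEAD PROOFS

### C.1 Global phase

For $k<K$ we have $y_k=z_k^q$. The standard Frank-Wolfe estimate and convexity give
$$
\begin{aligned}
h(z^q_{k+1})&\le(1-\gamma_k)h(z^q_k)+\tfrac12LD^2\gamma_k^2,\\
h(z^j_{k+1})&\le(1-\gamma_k)h(z^j_k)+\gamma_kh(z^{j+1}_{k+1})\qquad(j<q).
\end{aligned}\tag{9}
$$
Since $\gamma_0=1$, we have $h(z^j_1)\le LD^2/2$. Applying Lemma A.1 with $r=1$ for $j=q,\dots,0$ in turn proves Proposition 3.1. ∎

### C.2 Change of variables

For $k\ge K$, define
$$w^j_k=\sum_{i=0}^j\binom ji\lambda_k^i(1-\lambda_k)^{j-i}z^i_k\qquad(0\le j\le q).$$
These points connect the iterate $w^0_k=x_k$ to the query point $w^q_k=y_k$. For fixed $k$ and $0\le j\le q+1$, let $\tilde w^j$ be the same expression with $z^i_{k+1}$ in place of $z^i_k$, still using $\lambda_k$. All these points lie in $\mathcal D$.

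**Lemma C.1 (One step).** *For $k\ge K$ and $0\le j\le q$,*
$$\tilde w^j=(1-\gamma_K)w^j_k+\gamma_K\tilde w^{j+1},\tag{10}$$
$$w^j_{k+1}=\sum_{i=0}^j\binom ji\Big(\frac k{k+1}\Big)^i\Big(\frac1{k+1}\Big)^{j-i}\tilde w^i.\tag{11}$$
*Suppose also that $2^{q+2}\gamma_K\le1$, and put $\eta=\gamma_K\lambda_k^{q+1}$. Then $\tilde w^q=y_k+\eta s_k+r$, where for every seminorm $|\cdot|$,*
$$|r|\le2^{q+3}\gamma_K\Big(\max_{j\le q}|w^j_k|+\eta|s_k|\Big).\tag{12}$$

*Proof.* Let $\mathsf S$ raise the upper index of $z$ by one, and let $\mathsf B=1-\lambda_k+\lambda_k\mathsf S$. Then $w^j_k=\mathsf B^jz^0_k$ and $\tilde w^j=\mathsf B^jz^0_{k+1}$. Since $\gamma_k/(1-\gamma_k)=c/k$, the update can be written
$$z^i_{k+1}-z^i_k=\frac ck(\mathsf S-1)z^i_{k+1}=\frac cK(\mathsf B-1)z^i_{k+1}\qquad(i\le q).$$
Hence $\tilde w^j-w^j_k=\frac cK(\tilde w^{j+1}-\tilde w^j)$, which is (10). Identity (11) follows from
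$$1-\lambda_{k+1}+\lambda_{k+1}\mathsf S=\frac1{k+1}+\frac k{k+1}\mathsf B.$$

Next, expand $(\lambda_k\mathsf S)^{q+1}=(\mathsf B-(1-\lambda_k))^{q+1}$. This gives $\tilde w^{q+1}=\lambda_k^{q+1}s_k+d$, where $|d|\le2^{q+1}\tilde W$ and $\tilde W=\max_{j\le q}|\tilde w^j|$. Let $W=\max_{j\le q}|w_k^j|$. Downward induction in (10) gives
$$\tilde W\le W+\gamma_K|\tilde w^{q+1}|\le W+\eta|s_k|+\tilde W/2.$$
So $\tilde W\le2(W+\eta|s_k|)$. By (10) with $j=q$, we have $r=\gamma_K(d-y_k)$, and (12) follows. ∎

### C.3 Local rate

The next lemma allows a tilt, so that it serves for both Theorem 3.2 and Theorem 4.1. Recall that $\theta_k=K^{-1/2}(K/k)^{q+1}$ for $k\ge K$.

**Lemma C.2 (Tracking).** *Let $c>6q+4$ and $B,M_0\ge0$. There are $R$ and $K_1$, depending only on $q,c,L,\mu,D,\rho,B,M_0$, with the following property. Fix $K\ge K_1$, and run the averaging updates for $k\ge K$ with atoms chosen by (2). Suppose that*

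*(i) $h(z^j_K)\le B/K$ for all $j\le q$;*

*(ii) $\|m^\parallel\|\le M_0$;*

*(iii) $s_k\in\mathcal F$ for each $k\ge K$ at which $h(y_k)\le R^2\theta_k^2$.*

*Then*
$$h(w_k^j)\le2^{q-j}R^2\theta_k^2\qquad(k\ge K,\ 0\le j\le q).\tag{13}$$

*Proof.* Below, the constants $C,C_1,C_2$ do not depend on $R$, $K$ or $k$. We require $R^2\ge\max\{1,B\}$ and $2^{q+2}\gamma_K\le1$.

Since $w^j_K=z^j_K$, (i) gives (13) at $k=K$. Assume (13) up to time $k$, and write $M=R^2\theta_k^2$. By (iii), the atoms $s_K,\dots,s_k$ lie in $\mathcal F$.

*Step 1: the error outside the face.* We have $\mathrm{off}(z_K^j)\le C/K$, and $\mathrm{off}$ vanishes at these atoms. Use its convexity and apply Lemma A.1 with exponent $2q+2<c$, for $j=q,\dots,0$ in turn. This gives $\mathrm{off}(z^j_k)\le C\theta_k^2$, hence $\mathrm{off}(y_k)\le C\theta_k^2$.

By (ii), the atom $s_k$ minimizes $\langle\nabla f(y_k),\cdot\rangle$ over $\mathcal F$ up to $\theta_kM_0D$. Lemma A.2 now yields
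$$\langle\nabla f(y_k),s_k\rangle\le-a\sqrt{h(y_k)}+C_1\theta_k.\tag{14}$$

*Step 2: descent at the query point.* By (13), (1) and (3),
$$\|w_k^j\|\le C\sqrt M,\qquad|\langle g^*,w_k^j\rangle|\le2^qM.$$
Also $\eta=\gamma_K\sqrt K\,\theta_k$, so $\eta^2\le c\gamma_KM$. Apply (12) to the Euclidean norm, and then to the seminorm $|\langle g^*,\cdot\rangle|$, which vanishes at $s_k$. We obtain
$$\|r\|\le C\gamma_K\sqrt M,\qquad|\langle g^*,r\rangle|\le C\gamma_KM.$$
Smoothness gives
$$
\begin{aligned}
h(\tilde w^q)&\le h(y_k)+\eta\langle\nabla f(y_k),s_k\rangle+\langle g^*,r\rangle+L\|y_k\|\|r\|+\tfrac L2\|\eta s_k+r\|^2\\
&\le h(y_k)+\eta\langle\nabla f(y_k),s_k\rangle+C_2\gamma_KM.
\end{aligned}
$$
Write $h(y_k)=t^2M$ with $t\in[0,1]$, and put $\varepsilon=a\eta/\sqrt M=a\gamma_K\sqrt K/R$. By (14),
$$\frac{h(\tilde w^q)}M\le t^2-\varepsilon t+\varepsilon\frac{C_1}{aR}+C_2\gamma_K.$$
Fix $R=\max\{1,\sqrt B,2C_1/a\}$. Since $K\gamma_K\to c>6q+4$, we can choose $K_1$ so that all $K\ge K_1$ satisfy
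$$(2C_2+1)\gamma_K\le\varepsilon\le1,\qquad K\gamma_K\ge6q+4.$$
The convex function $t^2-\varepsilon t$ is at most $1-\varepsilon$ on $[0,1]$. Therefore
$$h(\tilde w^q)\le(1-\varepsilon/2+C_2\gamma_K)M\le(1-\gamma_K/2)M.$$

*Step 3: the other points.* For $j<q$, convexity and downward induction in (10) give
$$h(\tilde w^j)\le(1-\gamma_K)2^{q-j}M+\gamma_K2^{q-j-1}M=(1-\gamma_K/2)\,2^{q-j}M.$$
By Step 2, the last bound also holds for $j=q$. Now (11) and the binomial theorem give
$$h(w^j_{k+1})\le(1-\gamma_K/2)\Big(1+\frac1{k+1}\Big)^j2^{q-j}M.$$
Since $M=(1+1/k)^{2q+2}R^2\theta_{k+1}^2$ and $k\ge K$,
$$\frac{h(w^j_{k+1})}{2^{q-j}R^2\theta_{k+1}^2}\le\exp\Big(\frac{3q+2}K-\frac{\gamma_K}2\Big)\le1.$$
This is (13) at time $k+1$. ∎

*Proof of Theorem 3.2.* Apply Lemma C.2 with $m=0$ and with $B$ from Proposition 3.1. Take $K_0=\max\{K_1,\,2R^2/(\mu\delta^2)\}$. If $h(y_k)\le R^2\theta_k^2\le R^2/K$, then $\|y_k\|\le\delta$, so (Id) gives (iii). Inequality (13) with $j=0$ is the objective bound. The gap bound follows from (1) and (3). ∎

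### C.4 Lower bound

Solving the update for $z_{k+1}^{j+1}$ gives
$$\|z^{j+1}_{k+1}\|\le\frac2{\gamma_k}\max\{\|z^j_k\|,\|z^j_{k+1}\|\}.$$
Apply this $q+1$ times and use that $\gamma_k$ is decreasing:
$$d\le\|s_k\|\le\Big(\frac2{\gamma_k}\Big)^{q+1}\max_{k-q\le i\le k+1}\|x_i\|.$$
Proposition 3.3 follows from (1). ∎

## D SAFEGUARD PROOFS

Here $\mathcal D$ is a polytope, and (Id) is not assumed.

### D.1 The tilt

**Lemma D.1.** *There is $M_0$, depending only on $\mathcal D$ and $x^*$, with the following property. For every $A,B>0$ there is $K_2$ such that, if $K\ge K_2$ and $h(x_K)\le B/K$, then with probability at least $1/2$ the tilt satisfies*
$$\|m^\parallel\|\le M_0,\qquad\langle m,v\rangle>A\quad\text{for every vertex }v\notin\mathcal F.\tag{15}$$

*Proof.* For a set $G$, let $\sigma_G(u)=\max_{s\in G}\langle-u,s\rangle$. With $\xi$ standard Gaussian, define the convex functions
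$$\phi(u)=\mathbb E\,\sigma_{\mathcal D}(u+\xi),\qquad\phi_{\mathcal F}(u)=\mathbb E\,\sigma_{\mathcal F}(u+\xi).$$
By inclusion and Jensen's inequality, $\phi(u)\ge\phi_{\mathcal F}(u)\ge\rho\|u^\parallel\|$.

Every face of a polytope is exposed, so there is $\nu\perp E$ with $\langle\nu,v\rangle>0$ for all vertices $v\notin\mathcal F$. Dominated convergence gives $\phi(u+t\nu)\to\phi_{\mathcal F}(u)$ as $t\to\infty$. Hence $\phi$ and $\phi_{\mathcal F}$ have the same infimum $\phi^*\ge0$. Put $M_0=(\phi^*+1)/\rho$.

*Near-minimizers of $\phi$ satisfy (15).* If $\phi(m)\le\phi^*+1$, then $\|m^\parallel\|\le M_0$. If in addition $\langle m,v\rangle\le A$ for a vertex $v\notin\mathcal F$, then
$$\phi(m)-\phi^*\ge\phi(m)-\phi_{\mathcal F}(m)\ge\mathbb E\Big(-A-\langle\xi,v\rangle-D\big(M_0+\|\xi^\parallel\|\big)\Big)_+ .$$
Since $\mathcal D\cap E=\mathcal F$, we have $v^\perp\ne0$. The right side is therefore positive, and it does not depend on $m$. There are finitely many vertices, so there is $\varepsilon_0>0$ such that $\phi(m)<\phi^*+\varepsilon_0$ implies (15).

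*The tilt is a near-minimizer.* We use the usual estimate for stochastic subgradient descent. Fix $u\in\mathbb R^n$. Since $-v_t\in\partial\sigma_{\mathcal D}(u_t+\xi_t)$,
$$\mathbb E\langle v_t,u_t-u\rangle\le\phi(u)-\mathbb E\,\phi(u_t).$$
Also $\|u_t\|\le D\sqrt T$, and
$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2+\frac2{\sqrt T}\langle v_t-x_K,u_t-u\rangle+\frac{D^2}T.$$
Taking expectations, summing over $t$, and using the convexity of $\phi$, we get
$$\mathbb E\,\phi(m)\le\phi(u)+\frac{\|u\|^2+D^2}{2\sqrt T}+\sqrt{\frac{2B}{\mu K}}\,\big(\|u\|+D\sqrt T\big).$$
Choose $u$ with $\phi(u)\le\phi^*+\varepsilon_0/4$. As $T=\lceil\sqrt K\rceil$, the last two terms tend to $0$ as $K\to\infty$. For large $K$ we thus have $\mathbb E\,\phi(m)-\phi^*\le\varepsilon_0/2$, and Markov's inequality finishes the proof. ∎

### D.2 Proof of Theorem 4.1

**Only finitely many tests fail.** Suppose a test fails at time $k_0$, so that $K=k_0^2$. Then (9) holds for $k_0\le k<K$. In this range $\gamma_k\le cK(k+1)^{-2}$. At its start, $h(z^j_{k_0})\le(\max_{\mathcal D}h)\,Kk_0^{-2}$. Applying Lemma A.1 with $r=2$ for $j=q,\dots,0$ gives
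$$h(z^j_K)\le B/K\qquad(j\le q),$$
where $B$ is independent of $K$ and of the history.

Take $M_0$ from Lemma D.1, then $R$ and $K_1$ from Lemma C.2, and put $A=LDR\sqrt{2/\mu}$. For large $K$, the new tilt satisfies (15) with conditional probability at least $1/2$.

Suppose it does, and consider the continuation of the run with the test switched off. If $h(y_k)\le R^2\theta_k^2$, then every vertex $v\notin\mathcal F$ has
$$\langle\nabla f(y_k)+\theta_km,v\rangle>\langle g^*,v\rangle-LD\|y_k\|+A\theta_k\ge0.$$
The minimum in (2) is at most $0$, because $0\in\mathcal D$. Hence $s_k\in\mathcal F$, which is condition (iii) of Lemma C.2. That lemma gives $\|x_k\|,\|y_k\|\le C\theta_k$ for all $k\ge K$. The tested quantity is then at most
$$4C\theta_{k'}=4CK^{-1/2}(K/k')^{q+1}.$$
For large $K$ this continuation passes every test, so it coincides with the actual run.

Each failure increases $K$. Once $K$ exceeds a fixed threshold, the conditional probability of a further failure is at most $1/2$. Almost surely, then, only finitely many tests fail, and only finitely many tilts are computed.

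**Passing all later tests implies the rate.** Let $K$ and $m$ be the final values. This part of the argument does not require $K$ to be large or $m$ to satisfy (15).

The tests give $\|x_{2^{i+1}K}-x_{2^iK}\|\le2^{-i(q+1)}$, and they give the same bound for the distance from $x_{2^iK}$ to each intermediate $x_k$ and $y_k$. Summing a geometric series, there is $x_\infty\in\mathcal D$ with
$$\|x_k-x_\infty\|+\|y_k-x_\infty\|=O(k^{-q-1}).$$
The cost vectors in (2) converge to $g=\nabla f(x_\infty)$. Since $\mathcal D$ is a polytope, all late atoms minimize $\langle g,\cdot\rangle$ over $\mathcal D$. So the affine function
$$\ell(x)=\langle g,x\rangle-\min_{s\in\mathcal D}\langle g,s\rangle,$$
which is nonnegative on $\mathcal D$, vanishes at all late atoms. Applying Lemma A.1 to $\ell(z_k^j)$ for $j=q,\dots,0$ gives $\ell(x_k)=O(k^{-2q-2})$.

In particular $\ell(x_\infty)=0$, so $x_\infty$ is optimal and equals $x^*=0$. Thus $\ell(x)=\langle g^*,x\rangle$, and (3) gives
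$$h(x_k)\le\ell(x_k)+\tfrac L2\|x_k\|^2=O(k^{-2q-2}),\qquad\mathrm{gap}(x_k)=O(k^{-q-1}).\qquad∎$$
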